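# Sampling with Hard Moment Constraints: The Exact Convergence Rate of the Particle System

Claude

*Autonomous unpublished manuscript*

## Abstract

A moment constraint $\mathbb E_q[g]\le0$ can be imposed on Langevin particles through one shared Lagrange multiplier. Liu, Tong and Liu analyzed this idea for infinitely many particles, assuming a log-Sobolev inequality for every multiplier along the trajectory. We study $n$ particles whose empirical measure is kept feasible at all times. Their equilibrium is a product measure conditioned on a nonconvex, possibly singular set of exponentially small probability. We compute the limits of its spectral gap and its log-Sobolev constant as $n\to\infty$. Under a strict saddle condition on $g$, the gap converges to that of the constrained optimum $q^*$. The log-Sobolev constant converges to a one-particle variational constant, which can be arbitrarily larger than the constant of $q^*$. For Morse $g$, this limit is finite if and only if every local minimum of $g$ is strictly feasible. The proof also covers equality constraints, and gives the exact asymptotic constants of conservative Ginzburg–Landau spin systems with bounded Hessian.

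## 1 Introduction

Fairness and safety requirements in Bayesian inference often concern an average over the posterior. Given a density $p_0$ on $\mathbb R^d$ and a nonlinear function $g$, they lead to the problem

$$\min_q\ \mathrm{KL}(q\,\|\,p_0)\quad\text{s.t.}\quad \mathbb E_q[g]\le0. \tag{1}$$

Its solution $q^*$ is one of the tilts $p_\lambda\propto p_0e^{-\lambda g}$. Liu, Tong and Liu (2021) run Langevin particles towards $p_{\lambda_t}$, with $\lambda_t$ computed from the whole population. They prove linear convergence of this *constraint controlled* flow in the mean-field limit, provided that all the $p_{\lambda_t}$ share a log-Sobolev constant. They leave finite populations open.

We consider the finite population that enforces the constraint exactly. Write $X=(x_1,\dots,x_n)$ and $G(X)=\sum_i g(x_i)$, and let

$$\mathrm dx_i=\nabla\log p_0(x_i)\,\mathrm dt-\nabla g(x_i)\,\mathrm d\ell_t+\sqrt2\,\mathrm dB_i,\qquad G(X_t)\le0. \tag{2}$$

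The shared multiplier $\mathrm d\ell_t\ge0$ acts only when $G=0$. Formally, this is constraint control with an infinite control coefficient. The equilibrium is

$$\mu_n=p_0^{\otimes n}(\,\cdot\mid G\le0). \tag{3}$$

By the Gibbs conditioning principle (Csiszár, 1984), each particle under $\mu_n$ has a law close to $q^*$. We ask how fast this equilibrium is reached.

**Nonconvex Constraints** If $g$ is not convex, the set $\{G\le0\}\subset\mathbb R^{nd}$ can have singular boundary points and narrow necks, and it can be disconnected. So it is not clear that the rate stays positive as $n$ grows.

**Conserved Quantities** Conditioning on $G=0$ instead gives a microcanonical ensemble, and $(q^*)^{\otimes n}$ is the matching canonical one. The question then becomes whether the two ensembles relax at the same speed. For linear $g$ this is the conservative spin system of Varadhan (1993).

**Our Contribution**

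1. We prove that the spectral gap of $\mu_n$ converges to that of $q^*$. Measured by the gap, the hard constraint costs asymptotically nothing compared with knowing the optimal multiplier.
2. We find the exact limit of the log-Sobolev constant, and show that it can differ from the canonical one.
3. For Morse $g$, we give a necessary and sufficient condition for a log-Sobolev inequality uniform in large $n$. It involves only the local minima of $g$.

**Overview of the Proof** We split a law on $\{G\le0\}$ into pieces on which the multiplier formula of Liu, Tong and Liu is almost constant. Each piece can be smoothed across the boundary almost for free, because that multiplier makes the tilted measure flat in the normal direction. The hard constraint thereby becomes a constraint in expectation, which tensorizes. This gives the sharp constant up to an additive defect $O(\log n)$. We remove the defect with an almost measure-preserving, almost 1-Lipschitz map from the canonical ensemble to $\mu_n$.

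## 2 Main Results

Section 2.1 fixes the setting and Section 2.2 defines the limiting constant. Sections 2.3 and 2.4 treat inequality and equality constraints. The proofs are in the appendix.

### 2.1 Review on Tilts and Functional Inequalities

Let $I(\nu\|\mu)=\mathbb E_\nu|\nabla\log(\mathrm d\nu/\mathrm d\mu)|^2$ and $\mathcal E(f)=\int|\nabla f|^2\mathrm d\mu$. We denote by $c_P(\mu)$ and $c_{LS}(\mu)$ the best constants in

$$\mathrm{Var}_\mu(f)\le c_P\,\mathcal E(f),\qquad \mathrm{Ent}_\mu(f^2)\le4c_{LS}\,\mathcal E(f)$$

for bounded Lipschitz $f$. The second inequality reads $\mathrm{KL}\le c_{LS}I$. The spectral gap is $1/c_P$, and $c_P\le2c_{LS}$. Write $p_0=e^{-V}$.

**Assumption 2.1.** *$V$ and $g$ are smooth, and each of their derivatives of order at least two is bounded. There are $\kappa_1,\kappa_2,\delta,R_0>0$ such that*

$$x\cdot\nabla V\ge\kappa_1|x|^2,\qquad x\cdot\nabla g+\kappa_2|\nabla g|\ge g+\delta\qquad\text{for }|x|\ge R_0. \tag{4}$$

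*The constraint is strictly feasible and active: $\inf g<0<\mathbb E_{p_0}[g]$.*

The condition on $g$ in (4) holds whenever $g$ agrees, outside a compact set, with a convex function that takes a negative value. It imposes nothing on bounded sets.

Set $\Phi(\lambda)=-\log\mathbb E_{p_0}[e^{-\lambda g}]$ and $p_\lambda=p_0e^{-\lambda g+\Phi(\lambda)}$. There is a unique $\lambda^*>0$ with $\mathbb E_{p_{\lambda^*}}[g]=0$. We have $q^*=p_{\lambda^*}$ and $\Phi^*:=\max\Phi=\Phi(\lambda^*)=\mathrm{KL}(q^*\|p_0)$.

**Assumption 2.2 (no traps).** *At every critical point of $g$ with $g\ge0$, the Hessian of $g$ has a negative eigenvalue.*

Strictly feasible critical points may be arbitrarily degenerate.

### 2.2 The Mean-Field Constant

Let $\mathcal Q$ be the set of densities $q$ on $\mathbb R^d$ with finite second moment and $\sqrt q\in H^1$. A *population* is a finite list of densities $q_j\in\mathcal Q$ with probability weights $w_j$. Given a multiplier $\lambda$, put

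$$\bar g=\sum_jw_j\mathbb E_{q_j}[g],\qquad \bar K=\sum_jw_j\mathrm{KL}(q_j\|p_0)-\Phi^*,\qquad \bar I=\sum_jw_jI(q_j\|p_\lambda).$$

Call the population and multiplier *admissible* if $\lambda\ge0$, $\bar g\le0$ and $\lambda\bar g=0$. Define

$$c_\infty=\inf\{c\ge0:\ \bar K\le c\,\bar I\ \text{ for all admissible populations and multipliers}\}. \tag{5}$$

Here $\bar K$ is the optimality gap, and $\bar I$ is its dissipation when all groups share the multiplier $\lambda$. Two groups suffice in (5), because $\bar K-c\bar I$ is affine in the weights and fixing $\bar g$ adds only one linear condition.

**Theorem 2.3.** *Suppose Assumption 2.1 holds.*

1. *$c_{LS}(q^*)\le c_\infty\le\sup_{\lambda\ge0}c_{LS}(p_\lambda)$.*
2. *If Assumption 2.2 holds, then $c_\infty<\infty$.*
3. *If $g$ has a strict local minimum with value $\ge0$, then $c_\infty=\infty$.*

Part 2 does not require the supremum in part 1 to be finite. For instance, it allows $g$ to have several feasible wells.

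### 2.3 The Particle System

**Theorem 2.4.** *Under Assumptions 2.1 and 2.2,*

$$\lim_{n\to\infty}c_P(\mu_n)=c_P(q^*),\qquad\lim_{n\to\infty}c_{LS}(\mu_n)=c_\infty.$$

*Under Assumption 2.1 alone, $\liminf_nc_{LS}(\mu_n)\ge c_\infty$.*

Together, the two theorems give a dichotomy.

**Corollary 2.5.** *Let Assumption 2.1 hold and let $g$ be a Morse function. Then $c_{LS}(\mu_n)\to c_\infty$, and the limit is finite if and only if $g<0$ at every local minimum of $g$.*

**Convergence Analysis** We interpret (2) as the reversible diffusion associated with $\mathcal E$ on $L^2(\mu_n)$. Let $\nu_t$ be its law and $\bar q_t$ the average of its one-particle marginals.

**Corollary 2.6.** *Under Assumptions 2.1 and 2.2, there are $c_n\to c_\infty$ and $C<\infty$ such that, for large $n$ and all $t\ge0$, we have $\mathbb E_{\bar q_t}[g]\le0$ and*

$$\mathrm{KL}(\bar q_t\|q^*)\le e^{-t/c_n}\,\frac{\mathrm{KL}(\nu_0\|\mu_n)}n+\frac{C\log n}n.$$

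In particular, a log-Sobolev constant common to all tilts passes to the particle system with asymptotically no loss.

### 2.4 Equality Constraints

Now let $\mu_n=p_0^{\otimes n}(\cdot\mid G=0)$. This is the probability measure on $\{G=0\}$ with surface density proportional to $p_0^{\otimes n}/|\nabla G|$, and $\mathcal E$ uses the tangential gradient. In (5), admissible now means $\lambda\in\mathbb R$ and $\bar g=0$. The optimal $\lambda^*$ may have either sign.

**Theorem 2.7.** *Let $V$ and $g$ have the smoothness of Assumption 2.1. Let $g$ be a Morse function taking both signs, and let (4) hold for both $g$ and $-g$. Then*

$$c_{LS}(q^*)\le\lim_{n\to\infty}c_{LS}(\mu_n)=c_\infty\le\sup_{\lambda\in\mathbb R}c_{LS}(p_\lambda).$$

*The limit is finite if and only if $g<0$ at every local minimum and $g>0$ at every local maximum. In that case $c_P(\mu_n)\to c_P(q^*)$.*

## 3 Examples

**Fairness Constraints** For a linear predictor, the covariance constraint of Liu, Tong and Liu has the form $g(x)=(u\cdot x+u_0)^2-\epsilon$ with $u\ne0$. Its critical points form a strictly feasible hyperplane. If the constraint is active, Theorem 2.4 applies to every posterior allowed by Assumption 2.1, including multimodal ones.

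**Conservative Spin Systems** Take $d=1$ and $g(x)=x-m$, and write $\mu_{n,m}$ for the law conditioned on mean spin $m$. Theorem 2.7 shows that its gap converges to the gap of the single-site tilt with mean $m$. Every tilt arises from some $m$, so we also obtain

$$\sup_m\lim_{n\to\infty}c_{LS}(\mu_{n,m})=\sup_{\lambda\in\mathbb R}c_{LS}(p_\lambda).$$

**Inequivalent Entropy Decay** Let $p_0=\mathcal N(0,1)$. Let $g_0$ be smooth and nondecreasing, with $g_0-1$ odd, $g_0=1$ on $[-1,1]$, and $g_0=x+1$ outside a compact set. For $\epsilon\in(0,1)$, Theorem 2.4 applies to $g=g_0+\epsilon x$. The measures $q^*$ are uniformly bounded perturbations of unit Gaussians, so $c_{LS}(q^*)$ stays bounded.

At $\epsilon=0$, combine a fixed $q_1$ supported in $[-1,1]$ with $q_2=p_\lambda$, choosing the weights so that $\bar g=0$. Then $\bar I\le I(q_1\|p_0)$, whereas $w_2\sim1/\lambda$ and $\bar K\sim\lambda/2$ as $\lambda\to\infty$. For fixed $\lambda$, these quantities are continuous in $\epsilon$. Hence $c_\infty/c_{LS}(q^*)\to\infty$ as $\epsilon\to0$.

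## 4 Related Works, Limitations, Conclusion

**Related Works** The multiplier $\beta$ in Appendix B is formula (7) of Liu, Tong and Liu (2021), without its control term and truncation. It is also a form of the microcanonical temperature of Rugh (1997). The upper bound in Theorem 2.3(1) is the duality argument behind their Theorem 2.10. Chamon, Karimi and Korba (2024) analyze primal-dual Langevin methods for (1). Briand et al. (2020) study diffusions with normal constraints in law.

For linear equality constraints, bounds uniform in $n$ are due to Landim, Panizo and Yau (2002), Caputo (2003), Chafaï (2003), Grunewald et al. (2009), Menz and Otto (2013), and Barthe and Milman (2013). The last of these transfers inequalities from the product measure, as we do. Kolesnikov and Milman (2018) treat convex Orlicz balls by transference. These works control the constants up to multiplicative factors, and several allow potentials that we do not. To our knowledge, the exact limits are new even for linear $g$, apart from special solvable models.

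For mean-field interactions without hard constraints, Delgadino et al. (2023) conjectured a formula for the limiting log-Sobolev constant. Monmarché (2026) relates uniform log-Sobolev inequalities to mean-field Łojasiewicz inequalities. The preprint arXiv:2612.41399 studies the limit for pair interactions on the torus, also through a sharp defective inequality.

We use two further classical ideas. One is a change of variables along Stein fields to shift linear statistics, familiar from random matrix theory (Johansson, 1998). The other is tightening a defective inequality with a spectral gap (Rothaus, 1985).

**Limits and Future Directions** The results concern one constraint, fixed $d$, and the continuous-time dynamics (2). They give no rate for the convergence in $n$. They do not cover SVGD or the discretized algorithm with a finite control coefficient. The growth condition in Theorem 2.7 excludes quadratic equality constraints. Several simultaneous constraints would need a new form of Assumption 2.2.

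## A Proofs for the Mean-Field Constant

We treat both constraints together and label them $(\le)$ and $(=)$. In case $(=)$, statements for $\lambda<0$ follow by replacing $g$ with $-g$, and "no traps" means Assumption 2.2 for both $g$ and $-g$. Positive constants $c,C$ do not depend on $n$, the population or the test function. Write

$$\mathrm{div}_\lambda Z=\mathrm{div}Z+Z\cdot\nabla\log p_\lambda,$$

and use the same notation on $\mathbb R^{nd}$ with $P_\lambda=p_\lambda^{\otimes n}$.

Along rays, (4) gives $(g/r)'\ge-C/r$. Hence $g$ and $x\cdot\nabla g$ are at least $-C|x|\log|x|$ for large $|x|$. Locally uniformly in $\lambda$, the potential $V+\lambda g$ therefore has bounded Hessian and satisfies $x\cdot\nabla(V+\lambda g)\ge c|x|^2-C$. These two properties imply a log-Sobolev inequality, by the Lyapunov criterion of Cattiaux, Guillin and Wu (2010). Thus $c_{LS}(p_\lambda)$ is locally bounded in $\lambda$.

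Fix a smooth $\zeta:\mathbb R^d\to[0,1]$ that vanishes for $|x|\le R_0$ and equals $1$ for $|x|\ge2R_0$.

**Lemma A.1.** *Assume there are no traps. After decreasing $\delta$, there is a smooth, compactly supported, positive semidefinite matrix field $A$ such that $v=-A\nabla g$ satisfies*

$$(1-\zeta)(g+\delta)\le\mathrm{div}_0v+C|\nabla g|,\qquad g+\delta\le\mathrm{div}_0v+C(1+|x|)|\nabla g|. \tag{6}$$

*Proof.* For small $\delta$, the Hessian has a negative direction at every point of the compact set $\mathcal K=\{\nabla g=0,\ g\ge-\delta,\ |x|\le2R_0\}$. Cover $\mathcal K$ by finitely many balls, on each of which $e_j^\top\nabla^2g\,e_j<0$ for a fixed vector $e_j$. Take $A=\sum_j\chi_je_je_j^\top$ with large nonnegative bumps $\chi_j$ supported in these balls. Then $h=-\mathrm{tr}(A\nabla^2g)$ is nonnegative everywhere and exceeds $g+\delta$ on $\mathcal K$. Also $\mathrm{div}_0v=h+O(|\nabla g|)$.

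The inequality $(1-\zeta)(g+\delta)\le h$ can fail only on $\{|x|\le2R_0,\ g+\delta\ge h\}$. This compact set has no critical point, so $|\nabla g|\ge c$ on it. This proves the first bound. Adding $\zeta$ times the second inequality of (4) gives the second. $\square$

*Proof of Theorem 2.3.* **Part 1.** For an admissible pair,

$$\bar K=\sum_jw_j\mathrm{KL}(q_j\|p_\lambda)+\Phi(\lambda)-\Phi^*\le c_{LS}(p_\lambda)\bar I. \tag{7}$$

For the lower bound, give weight $w$ to an arbitrary $q\in\mathcal Q$ and weight $1-w$ to $p_{\lambda'}$, where $\lambda'=\lambda^*+O(w)$ makes $\bar g=0$. With multiplier $\lambda^*$ we have $\bar K\ge w\,\mathrm{KL}(q\|q^*)$ and $\bar I=wI(q\|q^*)+O(w^2)$. Let $w\to0$.

**Part 2.** By (7) we may assume that $\lambda$ is large, so $\bar g=0$. Let $\mathbb E$ refer to $\sum_jw_jq_j$, and put

$$\rho^2=1+\mathbb E|x|^2,\quad\sigma^2=\mathbb E|\nabla g|^2,\quad J^2=\bar I,\quad m=\mathbb E[(1-\zeta)(g+\delta)].$$

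Integration by parts gives $|\mathbb E\,\mathrm{div}_\lambda Z|\le J(\mathbb E|Z|^2)^{1/2}$. We use three fields.

- For $Z=v$, we have $v\cdot\nabla g\le0$. So (6) gives $m\le C\sigma(1+J)$ and $\delta\le C\sigma(\rho+J)$.
- For $Z=\nabla g$, we get $\lambda\sigma^2\le C+C\sigma(\rho+J)$. With the previous bound, this yields $\lambda\sigma\le C(\rho+J)$.
- For $Z=\zeta x$, (4) gives $\kappa_1\rho^2+\lambda(\delta-m-\kappa_2\sigma)\le C+J\rho$.

Together these give $\kappa_1\rho^2+\lambda\delta\le C(1+J)(\rho+J)$. Therefore $\rho\le C(1+J)$ and $\lambda\le C(1+J^2)$. Large $\lambda$ thus forces $J\ge1$, and then

$$\bar K\le c_{LS}(p_0)\sum_jw_jI(q_j\|p_0)\le2c_{LS}(p_0)(J^2+\lambda^2\sigma^2)\le C\bar I.$$

**Part 3.** Let $\chi$ be a smooth cutoff equal to $1$ near the local minimum and supported in a small ball around it. Take $q_1\propto\chi^2p_\lambda$ and $q_2=p_\lambda$. As $\lambda\to\infty$, we have $I(q_1\|p_\lambda)\to0$ and $\mathrm{KL}(q_1\|p_0)\to\infty$. Also $0<\mathbb E_{q_1}[g]\le C$ and $\mathbb E_{q_2}[g]\le-c$. The weights that give $\bar g=0$ therefore have $w_1\ge c$. Hence $\bar K\to\infty$ while $\bar I\to0$. $\square$

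**Lemma A.2 (tensorization).** *Assume $c_\infty<\infty$. Let $\nu$ be a compactly supported density on $\mathbb R^{nd}$ with $\sqrt\nu\in H^1$. If $\lambda$ and $\bar g=\mathbb E_\nu[G]/n$ satisfy the admissibility conditions, then*

$$\mathrm{KL}(\nu\|P_0)-n\Phi^*\le c_\infty I(\nu\|P_\lambda).$$

*Proof.* Choose $i$ uniformly, and let $q$ be the conditional law of $x_i$ given the other particles. Averaging over $q$ gives

$$\mathbb E\,\mathbb E_q[g]=\bar g,\qquad\mathbb E\,I(q\|p_\lambda)=\tfrac1nI(\nu\|P_\lambda),\qquad\mathbb E\,\mathrm{KL}(q\|p_0)\ge\tfrac1n\mathrm{KL}(\nu\|P_0).$$

The last bound is the tensorization of entropy. The mean of an integrable random vector in $\mathbb R^3$ lies in the convex hull of its values. So a finite population has the same three averages, and (5) applies. $\square$

## B Proofs for the Particle System

Throughout, $n$ is large and $Q=(q^*)^{\otimes n}$. Unmarked integrals, entropies and energies refer to $\mu_n$. Let $\mathcal Z_n$ be $P_0(G\le0)$ in case $(\le)$, and the density of $G$ at $0$ under $P_0$ in case $(=)$.

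We use Gnedenko's local limit theorem (Petrov, 1975, Chapter VII). It states that, for i.i.d. variables of finite positive variance, the densities of the standardized sums converge uniformly to the Gaussian density as soon as one of them is bounded.

### B.1 Static estimates and lower bounds

**Lemma B.1.** *We have $cn^{-1/2}\le e^{n\Phi^*}\mathcal Z_n\le C$. Under $\mu_n$, any $\lceil n/2\rceil$ particles have density at most $C\sqrt n$ relative to the product of $q^*$. In case $(\le)$, moreover, $\mu_n\le C\sqrt n\,Q$.*

*Proof.* In case $(\le)$, $e^{n\Phi^*}\mathcal Z_n=\mathbb E_Q[e^{\lambda^*G}1_{G\le0}]$. The Berry–Esseen theorem gives $Q(-C\le G\le0)\ge c/\sqrt n$ for a large constant $C$, and the claims follow.

In case $(=)$, adding the conditions (4) for $g$ and $-g$ shows that $|\nabla g|$ is bounded below at infinity. So $g$ has finitely many critical points. Integration by parts along $\nabla g/|\nabla g|^2$ gives $|\mathbb E_{q^*}e^{itg}|\le Cr^d+C/(|t|r^2)$ for small $r$. A power of this characteristic function is therefore integrable, and the local limit theorem applies to the densities $\varphi_k$ of $\sum_{i\le k}g(x_i)$. Now $e^{n\Phi^*}\mathcal Z_n=\varphi_n(0)$, and the relative density of $k$ particles is $\varphi_{n-k}(-\sum_{i\le k}g(x_i))/\varphi_n(0)$. $\square$

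Put $\rho^2=1+|X|^2/n$. Cauchy–Schwarz on the two halves of the particles gives $\int e^{c|X|^2}\le e^{Cn}$. The entropy inequality then yields

$$\int\rho^2f^2\le C\int f^2+\frac Cn\mathrm{Ent}(f^2). \tag{8}$$

*Proof of the lower bounds in Theorems 2.4 and 2.7.* By Lemma B.1 and superadditivity of entropy, the law of $x_1$ converges to $q^*$ in KL divergence. Testing with functions of $x_1$ gives $\liminf c_P(\mu_n)\ge c_P(q^*)$.

Next, fix an admissible pair. The quantities $\bar g,\bar K,\bar I$ are continuous for the norm $\|\nabla\sqrt q\|_2+\|(1+|x|)\sqrt q\|_2$. We may therefore assume that every $\sqrt{q_j}$ is smooth with compact support, and that one group of positive weight is supported where $\nabla g\ne0$. If needed, we restore $\bar g=0$ by adding a group of small weight, which is possible because $g$ takes both signs.

Assign $w_jn+O(1)$ particles to group $j$. Let $Q'=\bigotimes_iq_{j(i)}$, $f^2=\mathrm dQ'/\mathrm dP_\lambda$ and $\nu\propto f^2\mu_n$. Then $\nu$ is $Q'$ reweighted by $e^{\lambda G}1_{G\le0}$, or $Q'$ conditioned on $G=0$. Call the normalizing constant of this operation $z_n$.

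If $\bar g=0$, then $\mathbb E_{Q'}[G]=O(1)$. Apply the local limit theorem to the special group and the central limit theorem to the others. This gives a local limit theorem for $G$, also with any one particle removed. Since $g$ is bounded on the supports, $\log z_n=O(\log n)$ and the $i$-th marginal of $\nu$ is uniformly $(1+o(1))q_{j(i)}$. If $\bar g<0$, then $\lambda=0$, and the law of large numbers gives the same conclusions. Using the identity in (7),

$$\mathrm{KL}(\nu\|\mu_n)=\sum_i\mathbb E_\nu\log\frac{q_{j(i)}}{p_\lambda}(x_i)+n\Phi(\lambda)+\log\frac{\mathcal Z_n}{z_n}=n\bar K+o(n).$$

Also $I(\nu\|\mu_n)\le n\bar I+o(n)$. Thus $\liminf c_{LS}(\mu_n)\ge c_\infty$. $\square$

From now on we assume that there are no traps, so $c_\infty<\infty$.

### B.2 Control of the singular boundary

Put $\sigma^2=|\nabla G|^2/n$. Then $\sigma\le C\rho$ and $|\nabla\sigma|+|\nabla\rho|\le C/\sqrt n$.

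**Lemma B.2.** *Let $f$ be Lipschitz with compact support. In case $(=)$, let it vanish near the critical points of $G$. Then*

$$\int_{G\ge-\delta n/4}\frac{f^2}{\sigma^2}\le C\int\rho^2f^2+\frac Cn\mathcal E(f).$$

*Proof.* We first construct a field $Z$ with $|Z|\le C\sqrt n\,\sigma$ and

$$\mathrm{div}_0Z\ge n(\delta/2-C\rho\sigma)\quad\text{on }\mathrm{supp}\,\mu_n\cap\{G\ge-\delta n/2\}.$$

In case $(\le)$, take $Z=(v(x_i))_i$ and sum (6). This field satisfies $Z\cdot\nabla G\le0$.

In case $(=)$, build the same fields for $\pm g$ and add $\mp\kappa\nabla G$, with a small fixed $\kappa>0$. The resulting fields $Z^\pm$ satisfy the divergence bound with $3\delta/4$ in place of $\delta/2$, and $\pm Z^\pm\cdot\nabla G\le-\kappa n\sigma^2$. Choose $\vartheta(X)\in(0,1)$ so that $Z=\vartheta Z^++(1-\vartheta)Z^-$ is orthogonal to $\nabla G$. Then $|\nabla\vartheta|\le C/(\sqrt n\sigma)$, so differentiating $\vartheta$ adds only $O(1)$ to the divergence.

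In both cases, $\int u^2\mathrm{div}_0Z\le2\int|u||Z||\nabla u|$ for test functions $u$ as in the statement. In case $(\le)$, this follows by approximating $1_{G\le0}$ with smooth nonincreasing functions of $G$, so no boundary regularity is needed.

Let $\tilde f$ be $f$ times a cutoff in $G/n$ that rises from $0$ at $-\delta/2$ to $1$ at $-\delta/4$. Taking $u=\tilde f/(\sigma+r)$ gives

$$\frac{\delta n}2\int u^2\le Cn\int\rho|u||\tilde f|+C\sqrt n\int|u||\nabla\tilde f|+C\int u^2.$$

The cutoff has gradient at most $C\rho/\sqrt n$. Apply Cauchy–Schwarz and let $r\to0$. $\square$

Consequently, every test function can be approximated, in $L^2$ and in energy, by smooth compactly supported functions that vanish near $\{G=0,\nabla G=0\}$. In case $(\le)$, cut off on $\{\sigma\le2r,\ |G|\le2\sqrt n\}$ and use Lemma B.2 with dominated convergence. In case $(=)$, there are finitely many singular points. By the Morse lemma, their $r$-neighborhoods have measure $O(r^{nd-2})$, so radial cutoffs suffice.

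### B.3 The sharp constant with a logarithmic defect

**Proposition B.3.** *For every $\varepsilon>0$ and all large $n$,*

$$\mathrm{Ent}(f^2)\le4(c_\infty+\varepsilon)\mathcal E(f)+C\log n\int f^2.$$

*Proof.* We take $f$ in the approximating class just described. Define

$$W=\rho+\sigma^{-1},\qquad b_\lambda=\mathrm{div}_\lambda\nabla G,\qquad\beta=b_0/|\nabla G|^2,$$

so that $b_\lambda=(\beta-\lambda)|\nabla G|^2$. The derivative bounds on $V$ and $g$ give

$$|\nabla b_\lambda|\le C\sqrt n(\rho+|\lambda|\sigma),\qquad|\beta|\sigma\le CW,\qquad|\nabla\beta|\le\frac{CW}{\sqrt n\,\sigma^2}. \tag{9}$$

**Step 1: localize the multiplier.** Choose smooth functions $\chi_0,\chi_1$ of $|G|/(\sqrt n\sigma^2)$ with $\chi_0^2+\chi_1^2=1$, where $\chi_1=1$ on $[0,1]$ and $\chi_1=0$ on $[2,\infty)$. Let $\chi$ be smooth, supported in $[-1,1]$, with $\int_{\mathbb R}\chi^2=1$. With $w=W/|\nabla G|$, set

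$$f_{\rm int}=\chi_0f,\qquad f_\Lambda=\chi_1f\,w^{-1/2}\chi\big((\beta-\Lambda)/w\big),\quad\Lambda\in\mathbb R.$$

Then $f^2=f_{\rm int}^2+\int f_\Lambda^2\,\mathrm d\Lambda$. Let $\mathcal L=\{|G|\le2\sqrt n\sigma^2\}$. Subadditivity of entropy and (9) give

$$\begin{aligned}\mathrm{Ent}(f^2)&\le\mathrm{Ent}(f_{\rm int}^2)+\int\mathrm{Ent}(f_\Lambda^2)\,\mathrm d\Lambda,\\ \mathcal E(f_{\rm int})+\int\mathcal E(f_\Lambda)\,\mathrm d\Lambda&\le\mathcal E(f)+C\int_{\mathcal L}W^2f^2.\end{aligned} \tag{10}$$

The piece $f_{\rm int}$ is absent in case $(=)$. Otherwise it has compact support in $\{G<0\}$. Lemma A.2 with $\lambda=0$ and Lemma B.1 then give $\mathrm{Ent}(f_{\rm int}^2)\le4c_\infty\mathcal E(f_{\rm int})+C\int f_{\rm int}^2$.

Now fix $\Lambda$ and let $X\sim\nu\propto f_\Lambda^2\mu_n$. Write

$$s=\nabla\log f_\Lambda^2,\qquad I=\mathbb E|s|^2,\qquad\omega=\mathbb E W^2\ge1.$$

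Split $s=s_T+s_N$ into its components orthogonal and parallel to $\nabla G$, with $s_N=0$ in case $(=)$. Take $\lambda=\max(\Lambda,0)$ in case $(\le)$ and $\lambda=\Lambda$ in case $(=)$. On the support of $\nu$ we have $|\beta-\Lambda||\nabla G|\le W$, and hence $|\Lambda|\sigma\le CW$.

**Step 2: smooth across the boundary.** Let $\Psi_t$ be the flow of $\nabla G$, and put $\tau=n^{-1/2}$. For $|t|\le5\tau$,

$$\|D\Psi_t-\mathrm{Id}\|\le C\tau,\qquad G(\Psi_tX)-G(X)=tn\sigma^2(1+O(\tau)).$$

Let $U$ have density $\chi^2$, independently of $X$. Set $T=\tau(t_0+U)$, with density $k$, and let $\tilde\nu$ be the law of $Y=\Psi_TX$. We have $G(Y)>0$ if $t_0=4$ and $G(Y)<0$ if $t_0=-4$. Choose $t_0\in[-4,4]$ so that $\mathbb E\,G(Y)=0$.

The logarithmic Jacobian of $\Psi_t$ relative to $P_\lambda$ is $J_\lambda(X,t)=\int_0^tb_\lambda(\Psi_rX)\,\mathrm dr$. Define $J_\Lambda$ by the same formula. On the support of $(X,T)$, (9) gives

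$$|\nabla_XJ_\lambda|\le CW,\qquad\partial_tJ_\lambda=(\Lambda-\lambda)|\nabla G|^2+O(W|\nabla G|),\qquad|J_\Lambda|\le CW^2. \tag{11}$$

Here and below, $G$, $\nabla G$ and $W$ without an argument are evaluated at $X$.

**Step 3: Fisher information.** Given a smooth field $Z$, decompose

$$Z':=(D\Psi_t)^{-1}Z(\Psi_tX)=A+\alpha\nabla G,\qquad A\perp\nabla G.$$

The field $(Z,\alpha)$ in the coordinates $(Y,t)$ equals $(A,\alpha)$ in the coordinates $(X,t)$. Computing its divergence relative to $P_\lambda(\mathrm dY)\,\mathrm dt$ in both systems gives

$$\mathrm{div}_\lambda Z+\partial_t\alpha|_Y=\mathrm{div}_0A+A\cdot\nabla_XJ_\lambda+\partial_t\alpha|_X+\alpha\,\partial_tJ_\lambda.$$

Since $A$ is tangent to the level sets of $G$, integration by parts produces no boundary term. Thus

$$\mathbb E\,\mathrm{div}_\lambda Z(Y)=\mathbb E\big[-A\cdot s_T+A\cdot\nabla_XJ_\lambda+\alpha(\partial_tJ_\lambda-k'/k)-\partial_t\alpha|_Y\big].$$

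At fixed $Y$, both $Z'$ and $\nabla G$ solve $\dot y=-\nabla^2G\,y$. This gives $|\partial_t\alpha|_Y|\le C|Z'|/|\nabla G|$. Also $|\alpha|\le|Z'|/(\sqrt n\sigma)$ and $\mathbb E(k'/k)^2\le Cn$. We apply (11), Cauchy–Schwarz and the dual formula $I(\tilde\nu\|P_\lambda)^{1/2}=\sup_Z\mathbb E\,\mathrm{div}_\lambda Z/\|Z\|_{L^2(\tilde\nu)}$ to obtain

$$I(\tilde\nu\|P_\lambda)^{1/2}\le(1+C\tau)\big(\mathbb E|s_T|^2+(\Lambda-\lambda)^2\mathbb E|\nabla G|^2\big)^{1/2}+C\sqrt\omega.$$

If $\lambda\ne\Lambda$, we are in case $(\le)$ with $\Lambda<0=\lambda$. The field $\nabla G$ points outward, so $\mathbb E[\beta|\nabla G|^2+s\cdot\nabla G]\ge0$. This implies $|\Lambda|\,\|\nabla G\|_{L^2(\nu)}\le\|s_N\|_{L^2(\nu)}+\sqrt\omega$. In all cases, therefore,

$$I(\tilde\nu\|P_\lambda)^{1/2}\le(1+C\tau)\sqrt I+C\sqrt\omega. \tag{12}$$

**Step 4: entropy.** Let $F=\mathcal Z_n^{-1}\,\mathrm d\nu/\mathrm d\mu_n$. Changing variables gives

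$$F(X)\,k(T)\,e^{-J_0(X,T)}=\frac{\mathrm d\tilde\nu}{\mathrm dP_0}(Y)\;r. \tag{13}$$

In case $(=)$, $r=|\nabla G|^2$ by the coarea formula. In case $(\le)$, $r=r(T\mid Y)$ is the conditional density of $T$. This density is absolutely continuous on the half-line $\{t:G(\Psi_{-t}Y)\le0\}$ and vanishes for large $t$. Its supremum is thus at most the integral of $|\partial_tr|$ over that half-line. Moreover, $\partial_t\log r=-s\cdot\nabla G+k'/k-b_0(X)$. In both cases, Jensen's inequality gives

$$\mathbb E\log r\le\log\big(Cn(\omega+\sqrt{I\omega})\big).$$

Next, $J_0=J_\Lambda+\Lambda(G(Y)-G(X))$, so $\mathbb EJ_0\le C\omega+\Lambda\mathbb E|G|$. The last term needs a bound only in case $(\le)$ with $\Lambda>0$. There we integrate by parts with the field $G\nabla G/|\nabla G|^2$, which vanishes on the boundary:

$$\mathbb E[\beta|G|]\le1+C\,\mathbb E\frac{|G|}{|\nabla G|^2}+\mathbb E\frac{|G||s|}{|\nabla G|}\le C+C\sqrt{I\omega}.$$

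Since $|\beta-\Lambda||G|\le2\sigma W$, we get $\mathbb EJ_0\le C(\omega+\sqrt{I\omega})$. Finally, $\mathbb E\log k(T)\ge-\log(2\tau)\ge0$. Taking logarithms in (13) and using Lemma B.1 gives

$$\mathrm{KL}(\nu\|\mu_n)\le\mathrm{KL}(\tilde\nu\|P_0)-n\Phi^*+C\big(\omega+\sqrt{I\omega}+\log n\big). \tag{14}$$

**Step 5: sum the pieces.** Lemma A.2 applies to $\tilde\nu$ with multiplier $\lambda$. With (12) and (14), it gives, uniformly in $\Lambda$,

$$\mathrm{KL}(\nu\|\mu_n)\le(c_\infty+\varepsilon/2)I+C_\varepsilon\omega+C\log n.$$

Multiply by $\int f_\Lambda^2$, integrate over $\Lambda$, and use (10):

$$\mathrm{Ent}(f^2)\le4(c_\infty+\varepsilon/2)\mathcal E(f)+C_\varepsilon\int_{\mathcal L}W^2f^2+C\log n\int f^2.$$

On $\mathcal L$, either $\sigma\ge1$ or $G\ge-2\sqrt n$. Lemma B.2 and (8) therefore give

$$\int_{\mathcal L}W^2f^2\le C\int f^2+\frac Cn\big(\mathcal E(f)+\mathrm{Ent}(f^2)\big).$$

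For large $n$, these terms can be absorbed. $\square$

### B.4 A transport map near equilibrium

**Proposition B.4.** *Fix $\varepsilon>0$. There are functions $\theta_1,\theta_2\ge0$ on $\mathbb R^{nd}$ with $\theta_1^2+\theta_2^2=1$, with Lipschitz constants $o(1)$, and with $\mu_n(\theta_2\ne0)\le e^{-c\log^2n}$, such that the following holds. Uniformly over Lipschitz $f$ supported in $\mathrm{supp}\,\theta_1$,*

$$\begin{aligned}\mathrm{Ent}(f^2)&\le4(c_{LS}(q^*)+\varepsilon)\mathcal E(f)+o(1)\int f^2,\\ \mathrm{Var}(f)&\le(c_P(q^*)+\varepsilon)\mathcal E(f)+o(1)\int f^2.\end{aligned}$$

*Proof.* Rescale $g$ so that $\mathbb E_{q^*}[g^2]=1$. This does not change $\mu_n$.

**Step 1: finitely many modes.** Let $L=\mathrm{div}_{\lambda^*}\nabla$. The operator $-L$ is unitarily equivalent to a Schrödinger operator whose potential tends to infinity. Its spectrum is therefore discrete. Let $h_1,h_2,\dots$ be orthonormal eigenfunctions for the nonzero eigenvalues $\gamma_1\le\gamma_2\le\cdots$.

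For large $K$, write $g=\sum_{k=0}^Ke_kh_k$, where $h_0$ is the normalized remainder and $e_0\ge0$. If the remainder vanishes, take $h_0=h_{K+1}$. The vector $e=(e_0,\dots,e_K)$ has length one. With $\gamma_0=\mathbb E_{q^*}|\nabla h_0|^2\ge\gamma_K$, we have $e_0^2\gamma_0\to0$ as $K\to\infty$, because $g\in H^1(q^*)$. Define $v_k=\nabla(-L)^{-1}h_k$. Then

$$\mathrm{div}_{\lambda^*}v_k=-h_k,\qquad\mathbb E_{q^*}[v_j\cdot\nabla h_k]=\delta_{jk}. \tag{15}$$

All these functions and their derivatives grow at most polynomially. To see this, suppose $u\in H^1(q^*)$ and $(L+\gamma)u$ has this property, for some $\gamma\ge0$. For large $m$, we have $(L+\gamma)|x|^m\le-|x|^m$ outside a large ball, and there the Dirichlet spectrum of $-L$ lies above $\gamma$. The weak maximum principle gives $|u|\le C|x|^m$ outside that ball. Interior estimates on balls of radius $1/(1+|x|)$ then bound the derivatives.

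**Step 2: a linear contraction.** Given $\varepsilon'>0$, we find $K$ and a matrix $B$ such that

$$BB^\top=\mathrm{Id}-ee^\top,\qquad\Big\|\mathrm{Id}+\sum_{j,k}(B-\mathrm{Id})_{jk}\,v_j\otimes\nabla h_k\Big\|_{L^2(q^*;\mathbb R^d)\to L^2(q^*;\mathbb R^d)}\le1+\varepsilon'. \tag{16}$$

Let $e'$ be the unit vector along $(e_1,\dots,e_K)$. Put $\Pi=\mathrm{Id}-e'e'^\top$, $D=\mathrm{diag}(\gamma_1^{-1/2},\dots,\gamma_K^{-1/2})$ and $B'=D^{-1}(D\Pi D)^{1/2}$. Then

$$B'B'^\top=\Pi,\qquad(DB'D^{-1})^\top(DB'D^{-1})=\Pi.$$

For the matrix $1\oplus B'$, the operator in (16) acts as $DB'D^{-1}$ on the span of the orthonormal fields $\nabla h_k/\sqrt{\gamma_k}$, $1\le k\le K$. It acts as the identity on the orthogonal complement. So it is a contraction.

Now take $B=O(1\oplus B')$, where $O$ is a rotation sending $(0,e')$ to $e$ with $\|O-\mathrm{Id}\|\le2e_0$. The $v_j$ are orthogonal with norms at most $\gamma_1^{-1/2}$. The $\nabla h_k$ are orthogonal with norms at most $\gamma_0^{1/2}$. The operator thus changes by at most $2e_0\sqrt{\gamma_0/\gamma_1}$, which proves (16) for large $K$. Fix this $K$, and a unit vector $e''$ spanning $\ker B$.

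**Step 3: the typical set.** Put $R=n^{1/100}$ and $\xi_k(X)=n^{-1/2}\sum_ih_k(x_i)$, so that $G=\sqrt n\,e\cdot\xi$. Let $\mathcal F$ consist of all pointwise inner products of two fields among the $v_j$ and $\nabla h_k$, centered under $q^*$. Define

$$N(X)=\max\Big\{\frac{\max_i|x_i|}{\log n},\ \max_{u\in\mathcal F}n^{1/4}\Big|\frac1n\sum_iu(x_i)\Big|\Big\},\qquad N'=\max\{N,|\xi|/R\}.$$

On $\mathcal B=\{N'\le2\}$, polynomial growth shows that $N'$ has local Lipschitz constant $o(1)$. On each half of the particles, apply Lemma B.1, the Gaussian tail bound for $q^*$, and Hoeffding's inequality after truncation at $|x_i|\le\log n$. This gives $\mu_n(N'>1)\le e^{-c\log^2n}$, and the same bound holds under $Q$. Choose $\theta_1,\theta_2$ as fixed smooth functions of $N'$, with $\theta_1=1$ for $N'\le1$ and $\theta_1=0$ for $N'\ge2$.

**Step 4: move between fibers of $\xi$.** For $a\in\mathbb R^{K+1}$, let $S_a$ move every particle by the time-one flow of $n^{-1/2}\sum_ka_kv_k$. Suppose $N(Y)\le5$ and $|a|\le40R$. Each particle then moves by at most $n^{-1/2}R\log^Cn$, and $\|DS_a-\mathrm{Id}\|$ obeys a bound of the same form. Hence $N$ changes by $o(1)$, and (15) gives

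$$\partial_a\,\xi(S_aY)=\mathrm{Id}+O(n^{-1/4}).$$

Write $\eta=\xi(Y)$. For $|\eta'-\eta|\le20R$, there is therefore a unique such $a$ with $\xi(S_aY)=\eta'$. It is smooth in $(Y,\eta')$, and $a=\eta'-\eta+O(n^{-1/4}R)$. By (15), the logarithmic Jacobian of $S_a$ relative to $Q$ is

$$-\int_0^1a\cdot\xi(S_{ra}Y)\,\mathrm dr=\tfrac12\big(|\eta|^2-|\eta'|^2\big)+o(1). \tag{17}$$

Let $\phi$ be the standard Gaussian measure on $\mathbb R^{K+1}$. The map $(Y,\eta')\mapsto(X,\eta)$, where $X=S_aY$, is its own inverse because $S_{-a}=S_a^{-1}$. Factor it as

$$(Y,\eta')\mapsto(Y,a)\mapsto(X,a)\mapsto(X,\eta).$$

The first and last factors have absolute Jacobian $1+o(1)$. By (17), the map preserves $Q\otimes\phi$ up to a uniform factor $1+o(1)$.

On $\{N<5\}$, use the coarea formula to write $Q=\int m_\eta\,\phi(\mathrm d\eta)$, with $m_\eta$ carried by $\{\xi=\eta\}$. We have shown that $Y\mapsto X$ carries $m_\eta$ to $(1+o(1))m_{\eta'}$ on its image.

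**Step 5: the map to $\mu_n$.** Let $\kappa_n=\delta_0$ in case $(=)$. In case $(\le)$, let $\kappa_n$ be the probability measure proportional to $e^{-\lambda^*\sqrt nu-u^2/2}1_{u\ge0}\,\mathrm du$. Let $\phi^\perp$ be the standard Gaussian measure on $e^\perp$. For some constant $A_n>0$, on $\{N<5\}$ we have

$$A_n\mu_n=\iint m_{y-ue}\,\phi^\perp(\mathrm dy)\,\kappa_n(\mathrm du).$$

For $N(Y)<4$, $|\xi(Y)|<5R$ and $0\le u<3R$, define

$$\pi(Y,u)=S_aY\quad\text{with}\quad\xi(S_aY)=B\xi(Y)-ue,\qquad t=e''\cdot\xi(Y).$$

The map $\eta\mapsto(B\eta,e''\cdot\eta)$ is an isometry onto $e^\perp\times\mathbb R$. By Step 4, every $(X,t)$ with $X\in\mathcal B\cap\mathrm{supp}\,\mu_n$ and $|t|\le2R$ has exactly one preimage. On this set, the law of $(\pi,t)$ under $Q\otimes\kappa_n$ is

$$(1+o(1))\,A_n\;\mu_n\otimes\mathcal N(0,1). \tag{18}$$

The set has probability $1-o(1)$ both for $(\pi,t)$ and under $\mu_n\otimes\mathcal N(0,1)$. Hence $A_n\to1$.

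Differentiating the equation for $a$ gives, in operator norm,

$$D_Y\pi=\mathrm{Id}+\sum_{j,k}(B-\mathrm{Id})_{jk}\,\frac{(v_j(y_i))_i}{\sqrt n}\otimes\frac{(\nabla h_k(y_i))_i}{\sqrt n}+o(1),\qquad|\partial_u\pi|\le C.$$

The norm of this finite-rank perturbation of the identity is a continuous function of the Gram matrix of the displayed vectors. By the definition of $N$, that matrix converges uniformly to the one in $L^2(q^*;\mathbb R^d)$. So (16) gives $\|D_Y\pi\|\le1+\varepsilon'+o(1)$.

In case $(\le)$, we generate $u$ from a standard Gaussian $z\in\mathbb R^2$ by $H(u)=|z|^2/2$, where $H(u)=-\log\kappa_n([u,\infty))$. Since $H'\ge\lambda^*\sqrt n$ and $H(3R)\le C\sqrt nR$, we have $|\nabla_zu|=o(1)$ for $u\le3R$. In case $(=)$, put $u=0$.

**Step 6: transfer the inequalities.** Let $f$ be supported in $\mathcal B$, with $\int f^2=1$. Set $F(Y,z)=f(\pi)\chi(t/R)$, where the cutoff $\chi$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Where $F\ne0$, we have $N(Y)\le3$, $|\xi(Y)|\le3R$ and $u\le2R$. So $F$ extends by zero to a Lipschitz function.

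Take expectations under $Q\otimes\mathcal N(0,\mathrm{Id}_2)$. By (18) and $f^2\log f^2\ge-1$,

$$\mathbb EF^2=1+o(1),\qquad\mathbb EF=\int f+o(1),\qquad\mathbb E[F^2\log F^2]\ge(1-o(1))\mathrm{Ent}(f^2)-o(1).$$

The derivative bounds give

$$\mathbb E|\nabla_YF|^2\le(1+\varepsilon')^3\mathcal E(f)+o(1),\qquad\mathbb E|\nabla_zF|^2\le o(1)\,\mathcal E(f).$$

Apply the tensorized Poincaré and log-Sobolev inequalities of $Q\otimes\mathcal N(0,\mathrm{Id}_2)$, keeping separate constants for $Y$ and $z$. Taking $\varepsilon'$ small proves the proposition. $\square$

### B.5 Removing the defect

Rothaus's tightening lemma loses a constant factor. We need a version that does not.

**Lemma B.5.** *For every $\varepsilon>0$ there is $\Delta>0$ with the following property. Suppose $\mathrm{Ent}(f^2)\le A\mathcal E(f)+\Delta\int f^2$ and $\mathrm{Var}(f)\le\frac A2\mathcal E(f)$ for all $f$. Then $\mathrm{Ent}(f^2)\le(1+\varepsilon)A\mathcal E(f)$ for all $f$.*

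*Proof.* Assume $f\ge0$ and $\int f^2=1$, and write $S=\mathrm{Ent}(f^2)$. If $S\ge\sqrt\Delta$, the defect can be absorbed directly. Otherwise $h=f-1$ satisfies $\int h^2\le S<\sqrt\Delta$, since the squared Hellinger distance is at most the KL divergence.

Fix a small $\eta>0$, and put $h_1=\min(h,\eta)$ and $h_2=(h-\eta)_+$. For $\psi(f)=f^2\log f^2-f^2+1$ and a sufficiently large $C_\eta$,

$$\psi(1+h)\le(2+C\eta)h_1^2+(1+\eta)h_2^2\log h_2^2+C_\eta h_2^2.$$

For $h_2\le\eta^2$, this follows from $\psi(1+h)\le(2+2h_+)h^2$, because the last two terms sum to at least $-\eta^3$ and vanish when $h_2=0$. For $h_2>\eta^2$, it follows by comparing growth at infinity.

Let $m=\int h_2^2\le\sqrt\Delta$. The defective inequality gives $\int h_2^2\log h_2^2\le A\mathcal E(h_2)+m(\Delta+\log m)$. For small $\Delta$, the last term absorbs $C_\eta m$.

Next, $\int h=-\frac12\int h^2$ and $h_2\le h^2/\eta$, so $(\int h_1)^2\le C_\eta\sqrt\Delta\,S$. The Poincaré inequality for $h_1$ now yields

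$$S=\int\psi(f)\le(1+C\eta)A\big(\mathcal E(h_1)+\mathcal E(h_2)\big)+C_\eta\sqrt\Delta\,S.$$

Since $\mathcal E(h_1)+\mathcal E(h_2)=\mathcal E(f)$, it remains to choose $\eta$ and then $\Delta$ small. $\square$

*Proof of the upper bounds in Theorems 2.4 and 2.7.* Put $f_i=\theta_if$, with $\theta_i$ from Proposition B.4. Then $\mathcal E(f_1)+\mathcal E(f_2)\le\mathcal E(f)+o(1)\int f^2$.

Since $\mu_n(f_2\ne0)\le e^{-c\log^2n}$, Jensen's inequality gives $\mathrm{Ent}(f_2^2)\ge c\log^2n\int f_2^2$. This absorbs the defect in Proposition B.3, and we obtain

$$\mathrm{Ent}(f_2^2)\le4(c_\infty+2\varepsilon)\mathcal E(f_2),\qquad\int f_2^2\le o(1)\,\mathcal E(f_2).$$

If $\int f=0$, then $(\int f_1)^2=o(1)\int f^2$. Apply Proposition B.4 in the identity $\int f^2=\mathrm{Var}(f_1)+(\int f_1)^2+\int f_2^2$. As $\varepsilon$ is arbitrary, this gives $\limsup c_P(\mu_n)\le c_P(q^*)$.

Similarly, $\mathrm{Ent}(f^2)\le\mathrm{Ent}(f_1^2)+\mathrm{Ent}(f_2^2)$ and $c_{LS}(q^*)\le c_\infty$ give

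$$\mathrm{Ent}(f^2)\le4(c_\infty+2\varepsilon)\mathcal E(f)+o(1)\int f^2.$$

Because $c_P(q^*)\le2c_\infty$, Lemma B.5 applies for large $n$ with $A=4(c_\infty+2\varepsilon)$. Hence $\limsup c_{LS}(\mu_n)\le c_\infty$.

Together with Section B.1, this proves the limits when there are no traps. For Morse $g$, a trap is a strict local extremum. Theorem 2.3(3) and Section B.1 then give $c_{LS}(\mu_n)\to\infty=c_\infty$. This also completes Corollary 2.5 and Theorem 2.7. $\square$

*Proof of Corollary 2.6.* Take $c_n=c_{LS}(\mu_n)$. Then $\mathrm{KL}(\nu_t\|\mu_n)\le e^{-t/c_n}\mathrm{KL}(\nu_0\|\mu_n)$. Convexity and superadditivity of entropy, followed by Lemma B.1, give

$$n\,\mathrm{KL}(\bar q_t\|q^*)\le\mathrm{KL}(\nu_t\|Q)\le\mathrm{KL}(\nu_t\|\mu_n)+\log(C\sqrt n).$$

Feasibility holds because $\nu_t$ is supported in $\{G\le0\}$. $\square$
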